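\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\title{Optimal First-Order Complexity of Bilevel Optimization\\ with Multiple Inner Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bilevel problem whose inner function is merely convex can have many inner minima. A standard way to treat it is to constrain the inner optimality gap, relaxed by $\delta>0$ and smoothed by a quadratic term of weight $\alpha$. For fixed $\alpha,\delta>0$, Sow, Ji, Guan and Liang showed that $\tilde\cO(\epsilon^{-3/2})$ gradients give an $\epsilon$-KKT point, where $\epsilon$ bounds the squared residual. We show that the oracle complexity of this task is
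\[
\Theta\Big(\frac{1}{\delta\,\epsilon\,\sqrt{\alpha+\delta^2\epsilon}}\Big)
\]
for all small $\alpha\ge0$ and $\delta,\epsilon>0$, with no logarithmic gap. The upper bound comes from a deterministic level-set method with strictly feasible outer iterates. It drops a joint convexity condition of the earlier analysis, and it covers the unsmoothed problem $\alpha=0$, whose complexity is $\Theta(\delta^{-2}\epsilon^{-3/2})$. The lower bound holds for all randomized algorithms, even under the joint convexity condition.
\end{abstract}

\section{Introduction}

Hyperparameter tuning, meta-learning and many other learning tasks choose one variable while a second variable solves an optimization problem of its own. They lead to the bilevel problem
\begin{equation}\label{eq:prob}
\min_{x\in\cX,\ y\in\mathcal S_x} f(x,y),\qquad \mathcal S_x=\argmin_{y\in\cY}g(x,y).
\end{equation}
If $g(x,\cdot)$ is convex but not strongly convex, then $\mathcal S_x$ need not be a single point, and there is no solution map to differentiate.

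Sow, Ji, Guan and Liang \cite{sow} gave a finite-time guarantee in this setting. They replace the condition $y\in\mathcal S_x$ by
\[
g(x,y)-\min_{w\in\cY}\big\{g(x,w)+\tfrac\alpha2\|w\|^2\big\}\le\delta .
\]
Their main theorem \cite[Theorem 2]{sow} shows that the Proximal-PDBO algorithm finds a stochastic $\epsilon$-KKT point of the resulting problem with $\tilde\cO(\epsilon^{-3/2})$ gradients. There $\alpha$ and $\delta$ are positive constants, and the bounds in the proof carry a factor of order at least $\alpha^{-2}\delta^{-1}$. Yet the constraint describes $\mathcal S_x$ only as $\alpha,\delta\to0$. The dependence on these two parameters therefore matters as much as the dependence on $\epsilon$.

{\em This paper determines the optimal dependence on $\epsilon$, $\delta$ and $\alpha$ together, down to and including $\alpha=0$.}

\subsection{Our Contributions}

{\bf Algorithmic design.} We propose a primal-dual slack maximizer (PDSM) and an outer method, Level-PDSM. The outer method maximizes the slack of the constraint over level sets of a quadratic model of $f$. No Lagrange multiplier is updated, so the conditioning of a subproblem does not depend on the size of its multiplier. All outer iterates are strictly feasible, although the constraint is never evaluated exactly.

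{\bf Convergence rate analysis.} Level-PDSM deterministically finds an $\epsilon$-KKT point with
\[
\cO\Big(\frac1{\delta\epsilon}\min\Big\{\frac1{\sqrt\alpha},\frac1{\delta\sqrt\epsilon}\Big\}\Big)
\]
oracle calls (Theorem~\ref{thm:main}). For fixed $\alpha,\delta>0$ this improves $\tilde\cO(\epsilon^{-3/2})$ to $\cO(\epsilon^{-1})$. For fixed $\delta$, it shows that $\cO(\epsilon^{-3/2})$ calls suffice with no smoothing at all. The main step is a multiplicative comparison between the dual functions of consecutive subproblems (Lemma~\ref{lem:warm}). It lets us solve each subproblem to constant relative accuracy, so that no logarithm appears.

{\bf Matching lower bound.} No randomized algorithm improves this bound by more than a constant factor (Theorem~\ref{thm:lower}). With fewer calls, it cannot even come within a constant distance of a point that satisfies the approximate KKT conditions. To our knowledge, no tight bound was known for this problem.

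\subsection{Related Works}

The papers below mostly use the unsquared tolerance $\varepsilon=\sqrt\epsilon$.

\noindent{\bf Bilevel optimization through value functions.} The $\delta$-relaxed value-function constraint was studied by Lin, Xu and Ye \cite{lxy}. Lu \cite{slm} obtained $\cO(\varepsilon^{-2})$ for fixed $\delta$ under a Polyak--{\L}ojasiewicz condition and further regularity. Alcantara, Inoue and Takeda \cite{ait} obtained $\tilde\cO(\varepsilon^{-3})$ for a relaxed Moreau-gap constraint. They allow weakly convex inner functions, but fix $\delta$ and need a constraint qualification. For convex inner functions, Lu and Mei \cite{lumei} obtained $\tilde\cO(\varepsilon^{-4})$ with inner gap $\cO(\varepsilon)$. Their weak KKT notion uses the gradient of $g$ at an approximate inner solution in place of a subgradient of the value function. With true subgradients, $\alpha=0$ and $\delta=\varepsilon$, our results show that the complexity is $\Theta(\varepsilon^{-5})$.

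\noindent{\bf Nonconvex constrained optimization.} Proximal subproblems and the KKT notion used here come from \cite{bdl,mly}; see also \cite{jg}. For smooth constraints with an exact oracle and a constraint qualification, $\cO(\varepsilon^{-2})$ evaluations are known to suffice \cite{lcpg,lur}. The exponent of $\epsilon$ for fixed $\alpha,\delta>0$ is thus the expected one. Those results do not include the cost of evaluating a value function, and they do not give our dependence on $\alpha$ and $\delta$. For a general class with max-type objective and constraint, \cite{melcher} obtains $\tilde\cO(\varepsilon^{-6})$ at best, under a {\L}ojasiewicz-type condition. Exchanging the objective and the constraint is the classical level-set idea \cite{aravkin}, and our stopping analysis uses the improvement function of the method of centers \cite{huard}.

\noindent{\bf Minimax optimization and lower bounds.} The rates $\alpha^{-1/2}\varepsilon^{-2}$ and $\varepsilon^{-3}$ are familiar from minimax problems that are $\alpha$-strongly concave \cite{ltzj,zhang} or concave \cite{pzl,wgy} in the dual variable. Pan, Zheng and Li \cite{pzl} attain the second rate without logarithms by warm starts, and prove it optimal among deterministic methods. These problems have no functional constraint. PDSM combines estimate sequences \cite{nesterov} with acceleration in the dual variable, as in \cite{diag}. Our hard instance uses the zero-chains and random rotations of \cite{cdhs}, the inserted dual chains of \cite{ltzj,zhang}, and flattened quadratics as in \cite{ws}. What we add is an embedding that forces a multiplier of order $1/\delta$, and a single chain that covers all small $\alpha\ge0$ and keeps KKT points at constant distance.

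\section{Problem Formulation}\label{sec:form}

Let $\cX\subset\R^p$ and $\cY\subset\R^d$ be nonempty, compact and convex. Write $z=(x,y)$ and $\cZ=\cX\times\cY$. Norms are Euclidean, $\Pi$ denotes projection, and $\cN(z;\cZ)$ is the normal cone.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are continuously differentiable near $\cZ$. Their gradients are Lipschitz on $\cZ$ with constants $\rho_f\ge0$ and $\rho_g>0$. For every $x\in\cX$, $g(x,\cdot)$ is convex on $\cY$.
\end{assumption}

The inequality at the end of \cite[Assumption 1]{sow} says in addition that
\begin{equation}\label{eq:joint}
g(x,y)+\tfrac{\rho_g}2\|x\|^2\ \text{ is jointly convex on }\cZ .
\end{equation}
This excludes, for example, $g(x,y)=xy$. Our upper bound does not use \eqref{eq:joint}, and our hard instances satisfy it.

We fix $D,\Delta>0$ such that, for all $z,z'\in\cZ$,
\begin{equation}\label{eq:DDelta}
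\|y-y'\|\le D,\qquad f(z)-f(z')\le\Delta,\qquad \langle\nabla_yf(z),y'-y\rangle\le\Delta .
\end{equation}
Any $\Delta\ge\max_\cZ f-\min_\cZ f+\rho_fD^2/2$ will do.

For $\alpha\ge0$, let $g_\alpha^*(x)=\min_{w\in\cY}\{g(x,w)+\frac\alpha2\|w\|^2\}$, and let $\cW_\alpha(x)$ be the set of minimizers. For $\delta>0$ we study
\begin{equation}\label{eq:reform}
\min_{z\in\cZ}f(z)\quad\text{s.t.}\quad h(z):=g(z)-g_\alpha^*(x)-\delta\le0 .
\end{equation}
For $\alpha>0$ this is the problem solved in \cite{sow}. For $\alpha=0$ the constraint says exactly that $y$ is $\delta$-optimal for the inner problem of \eqref{eq:prob}, and $h$ may be nonsmooth. The subdifferential of $h$ is given by Danskin's formula
\[
\partial h(z)=\conv\big\{\nabla g(z)-(\nabla_xg(x,w),0):\ w\in\cW_\alpha(x)\big\}.
\]
It equals $\{\nabla h(z)\}$ when $\alpha>0$.

\begin{definition}[$\epsilon$-KKT point]\label{def:kkt}
A point $\hat z\in\cZ$ is an $\epsilon$-KKT point of \eqref{eq:reform} if there are $z\in\cZ$ and $\lambda\ge0$ with
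\[
\|z-\hat z\|^2\le\epsilon,\qquad h(z)\le0,\qquad|\lambda h(z)|\le\epsilon,\qquad
\dist\big(\nabla f(z)+\lambda\partial h(z),-\cN(z;\cZ)\big)^2\le\epsilon .
\]
\end{definition}

In \cite[Definition 1]{sow} the last condition is printed without the multiplier and the square. We follow \cite{bdl}, whose convergence theorem is the one applied there.

An {\em oracle call} returns the value and gradient of $f$ or $g$ at a point of $\cZ$. Complexity means the number of such calls. Our method also projects exactly onto $\cY$ and onto intersections of $\cZ$ with a ball. These operations make no oracle calls and are not counted, in either the upper or the lower bound.

\section{Primal-Dual Slack Maximizer (PDSM)}

This section gives a routine that maximizes a regularized slack of the constraint over a known convex set. Section~\ref{sec:level} uses it to solve \eqref{eq:reform}.

\subsection{PDSM Algorithm}

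Write $\rho=\rho_g$ and set
\begin{equation}\label{eq:params}
\begin{gathered}
B=\frac{4\Delta}\delta,\qquad \ell=\max\{1,\rho_f,2B\rho\},\qquad\tau=\frac\epsilon{32\ell},\qquad\eta=\frac\tau B,\\
\beta=\alpha+\frac{2\eta}{D^2},\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac\beta{8\rho}}\Big\}.
\end{gathered}
\end{equation}
Fix any $w^\circ\in\cY$. The quadratic $r(w)=\frac\alpha2\|w\|^2+\eta\big(\|w-w^\circ\|^2/D^2-1\big)$ has Hessian $\beta I$. Define the {\em slack} $s$ by
\[
S(z,w)=g(x,w)+r(w)-g(z)+\delta,\qquad s(z)=\min_{w\in\cY}S(z,w).
\]
The second term of $r$ lies in $[-\eta,0]$, so
\begin{equation}\label{eq:sandwich}
-h-\eta\le s\le-h .
\end{equation}
In particular, positive slack implies strict feasibility. For a center $c\in\cZ$, put
\[
K_c(z,w)=S(z,w)-2\rho\|z-c\|^2,\qquad s_c(z)=s(z)-2\rho\|z-c\|^2 .
\]
Since $S(\cdot,w)$ has a $2\rho$-Lipschitz gradient,
\begin{equation}\label{eq:curv}
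-3\rho\|z'-z\|^2\le K_c(z',w)-K_c(z,w)-\langle\nabla_zK_c(z,w),z'-z\rangle\le-\rho\|z'-z\|^2 .
\end{equation}
Thus $K_c(\cdot,w)$ and $s_c$ are $2\rho$-strongly concave. Also, $\nabla_zK_c$ is $\rho$-Lipschitz in $w$.

Algorithm~\ref{alg:inner} takes accelerated steps in the dual variable $w$ and follows the best response in $z$ with eight gradient steps each time. Every minimization over $\cY$ in it is a projection. Each iteration makes $\cO(1)$ calls to $g$.

\begin{algorithm}[h]
\caption{$\mathrm{PDSM}(c,\cC,w_0,N)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Set $z_0=c$, $v_0=w_0$ and $\Gamma_0(w)=\frac\beta2\|w-w_0\|^2$
\FOR{$t=1,\dots,N$}
\STATE $p_t=(1-\gamma)w_{t-1}+\gamma v_{t-1}$
\STATE Obtain $z_t=(x_t,y_t)$ from $z_{t-1}$ by eight steps $z\leftarrow\Pi_\cC\big(z+\frac1{6\rho}\nabla_zK_c(z,p_t)\big)$
\STATE $l_t(w)=K_c(z_t,p_t)+\langle\nabla_yg(x_t,p_t),w-p_t\rangle+r(w)-r(p_t)$
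\STATE $\Gamma_t=(1-\gamma)\Gamma_{t-1}+\gamma l_t$, \ $v_t=\argmin_\cY\Gamma_t$, \ $w_t=(1-\gamma)w_{t-1}+\gamma v_t$
\ENDFOR
\STATE Let $\pi_t=\gamma(1-\gamma)^{N-t}/(1-(1-\gamma)^N)$, \ $\bar z=\sum_t\pi_tz_t$, \ $a=\min_\cY\sum_t\pi_tl_t$
\STATE {\bf Output:} $(\bar z,a,w_N)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate of PDSM}

\begin{theorem}\label{thm:inner}
Suppose Assumption~\ref{ass} holds. Let $\cC\subseteq\cZ$ be nonempty, closed and convex, and let $c\in\cZ$, $w_0\in\cY$ and $N\ge1$. Let $\phi(w)=\max_{z\in\cC}K_c(z,w)$, with maximizer $z(w)$, and let $q=(1-\gamma)^N$. Then $\bar z\in\cC$ and
\[
a\le s_c(\bar z)\le\max_\cC s_c\le\phi(w_N)\le(1-2q)\,a+q\big(2\phi(w_0)+\rho\|c-z(w_0)\|^2\big).
\]
\end{theorem}

The number $a$ is thus a computable lower bound on the slack at $\bar z$, and it converges linearly to the best value on $\cC$. The coefficient of $q$ contains no condition number. Hence $\cO(1/\gamma)$ iterations reduce the error by any fixed factor.

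\section{Level-PDSM Algorithm}\label{sec:level}

\subsection{Algorithm Design}

For $c\in\cZ$ and $\theta\ge0$, define
\[
F_c(z)=\langle\nabla f(c),z-c\rangle+\tfrac\ell2\|z-c\|^2,\qquad
\cC_c(\theta)=\{z\in\cZ:F_c(z)\le-\theta\}.
\]
The set $\cC_c(\theta)$ is empty or is the intersection of $\cZ$ with a ball. On it we have $f\le f(c)-\theta$.

Algorithm~\ref{alg:outer} calls PDSM twice per iteration. The first call collects as much slack as it can without increasing $f$. The second demands a decrease of $\tau$ and may lose feasibility. If the first slack more than covers this loss, the two points are averaged. Otherwise the method stops.

\begin{algorithm}[h]
\caption{Level-PDSM}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Pick $x^\circ\in\cX$. By accelerated gradient descent, find $c_0=(x^\circ,y^\circ)\in\cZ$ with $g(c_0)\le g_0^*(x^\circ)+\delta/4$, and then $w^0\in\cY$ with $S(c_0,w^0)\le s(c_0)+\delta/4$
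\STATE Set $N_0=\lceil\gamma^{-1}\ln(48+6\rho D^2/\delta)\rceil$, and $N_k=\lceil8/\gamma\rceil$ for $k\ge1$
\FOR{$k=0,1,\dots$}
\STATE {\bf if} $\cC_{c_k}(\tau)=\emptyset$ {\bf then return} $c_k$
\STATE $(z^a,a,w^{k+1})=\mathrm{PDSM}(c_k,\cC_{c_k}(0),w^k,N_k)$
\STATE $(z^b,b,\cdot)=\mathrm{PDSM}(c_k,\cC_{c_k}(\tau),w^k,N_k)$
\STATE {\bf if} $b<-a/2$ {\bf then return} $c_k$
\STATE $c_{k+1}=\frac12c_k+\frac14z^a+\frac14z^b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The slack can become very small along the way, so the warm start $w^k$ must be accurate relative to the current slack. The next lemma ensures this. Write $\phi_c(w)=\max_{z\in\cC_c(0)}K_c(z,w)$.

\begin{lemma}\label{lem:warm}
Suppose Assumption~\ref{ass} holds, $s(c)\ge0$, $\hat z\in\cC_c(0)$ and $s_c(\hat z)\ge0$. Let $c^+=(c+\hat z)/2$. Then $\phi_{c^+}(w)\le8\phi_c(w)$ for every $w\in\cY$.
\end{lemma}

\subsection{Convergence Rate of Level-PDSM}

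\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\alpha\ge0$, $\delta>0$ and $0<\epsilon\le\min\{\Delta,\Delta^2/D^2\}$. Recall that $\ell=\max\{1,\rho_f,8\rho_g\Delta/\delta\}$. Then every iterate of Algorithm~\ref{alg:outer} satisfies $h(c_k)<0$. The algorithm returns an $\epsilon$-KKT point of \eqref{eq:reform}, with multiplier $\lambda\le4\Delta/\delta$, after
\[
\cO\left(\frac{\ell\Delta}\epsilon\Big(1+\min\Big\{\sqrt{\frac{\rho_g}\alpha},\ \frac{\ell D}{\sqrt\epsilon}\Big\}\Big)\right)
\]
oracle calls. Only $\cO(\ell\Delta/\epsilon)$ of them are calls to $f$. The hidden constants are absolute, and $\rho_g/0=\infty$.
\end{theorem}

The first factor counts outer iterations, and the second is the cost of one call to PDSM. The KKT conditions hold for the given $\alpha$. The extra regularization in $r$ is internal to the algorithm.

\section{Lower Complexity Bound}

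We allow any randomized algorithm that knows $\cX$, $\cY$ and all parameters, and that learns about $f$ and $g$ through oracle calls.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. Let $\rho_g,D,\Delta>0$ and
\[
0\le\alpha\le c_*\rho_g,\qquad0<\delta\le c_*\rho_gD^2,\qquad0<\epsilon\le c_*\min\{\Delta,D^2,\Delta^2/D^2\}.
\]
Consider a randomized algorithm that makes at most
\[
c_*\,\frac{\rho_g\Delta^2}{\delta\epsilon}\,\min\Big\{\sqrt{\frac{\rho_g}\alpha},\ \frac{\rho_gD\Delta}{\delta\sqrt\epsilon}\Big\}
\]
oracle calls. In sufficiently high dimension, there is an instance on which its output fails to be an $\epsilon$-KKT point with probability at least $3/4$. The instance has linear $f$ and $\operatorname{diam}\cX\le D$, and it satisfies Assumption~\ref{ass}, \eqref{eq:joint} and \eqref{eq:DDelta}.

The conclusion still holds if the first and third conditions of Definition~\ref{def:kkt} are relaxed to $\|z-\hat z\|^2\le c_*D^2$ and $|\lambda h(z)|\le c_*\Delta$.
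\end{theorem}

Once $\delta$ is small enough that $\ell=8\rho_g\Delta/\delta$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to an absolute constant in all of $\epsilon,\delta,\alpha,\rho_g,D,\Delta$.

\begin{corollary}
Fix $\rho_f,\rho_g,D,\Delta$. For all sufficiently small $\alpha\ge0$ and $\delta,\epsilon>0$, the dimension-free oracle complexity of finding an $\epsilon$-KKT point of \eqref{eq:reform} is
\[
\Theta\big(\delta^{-1}\epsilon^{-1}(\alpha+\delta^2\epsilon)^{-1/2}\big).
\]
This holds for deterministic and for randomized algorithms, with or without \eqref{eq:joint}.
\end{corollary}

Smoothing therefore lowers the order of the complexity exactly when $\alpha\gg\delta^2\epsilon$. The choice $\alpha\asymp\delta$ balances the two errors in the constraint and gives $\Theta(\delta^{-3/2}\epsilon^{-1})$.

\section{Conclusion}

We determined the oracle complexity of the relaxed value-function formulation of bilevel optimization with a convex inner problem, with and without smoothing. As in \cite{sow}, the guarantee concerns KKT points of \eqref{eq:reform}, and not local minima of \eqref{eq:prob}. Two natural questions remain. One is the complexity with stochastic gradients. The other is whether the same rate can be reached with only $\cO(1)$ projections onto $\cX$ and $\cY$ per oracle call.

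\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\section{Proof of Theorem~\ref{thm:inner}}

Write $K=K_c$. Convexity and smoothness of $g(x_t,\cdot)$, together with \eqref{eq:curv}, give
\begin{equation}\label{eq:model}
0\le K(z_t,w)-l_t(w)\le\tfrac\rho2\|w-p_t\|^2,\qquad
\phi(w)-K(z,w)\ge\rho\|z-z(w)\|^2
\end{equation}
for all $w\in\cY$ and $z\in\cC$. Put $E_0=\rho\|z_0-z(w_0)\|^2$. For $t\ge1$ put
\[
E_t=\phi(w_t)-l_t(w_t),\qquad J_t=\phi(w_{t-1})-l_t(w_{t-1}).
\]
By \eqref{eq:model}, $E_{t-1}\ge\rho\|z_{t-1}-z(w_{t-1})\|^2$ and $J_t\ge\rho\|z_t-z(w_{t-1})\|^2$. Hence
\begin{equation}\label{eq:move}
\rho\|z_t-z_{t-1}\|^2\le2(E_{t-1}+J_t).
\end{equation}

{\em Step 1: the error of the gradient steps.} Let $u=z(p_t)$ and $e_t=\phi(p_t)-K(z_t,p_t)$. Consider one step from $z\in\cZ$ to $z^+$, and write $\nabla=\nabla_zK(z,p_t)$. The point $z^+$ maximizes $\langle\nabla,\cdot-z\rangle-3\rho\|\cdot-z\|^2$ on $\cC$. By \eqref{eq:curv},
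\begin{align*}
K(z^+,p_t)&\ge K(z,p_t)+\langle\nabla,u-z\rangle-3\rho\|u-z\|^2+3\rho\|u-z^+\|^2\\
&\ge\phi(p_t)-2\rho\|u-z\|^2+3\rho\|u-z^+\|^2 .
\end{align*}
So $\phi(p_t)-K(z^+,p_t)\le2\rho\|u-z\|^2$. With \eqref{eq:model}, we also get $\|u-z^+\|^2\le\frac12\|u-z\|^2$. After eight steps, therefore, $e_t\le2^{-6}\rho\|u-z_{t-1}\|^2$ and $\|u-z_{t-1}\|\le2\|z_t-z_{t-1}\|$. By \eqref{eq:move},
\begin{equation}\label{eq:et}
e_t\le\tfrac18(E_{t-1}+J_t).
\end{equation}

{\em Step 2: a recursion for $E_t$.} Let $d=\|w_t-p_t\|=\gamma\|v_t-v_{t-1}\|$. Since $\nabla_zK$ is $\rho$-Lipschitz in $w$, every $z\in\cC$ satisfies
\begin{align*}
K(z,w_t)-K(z_t,w_t)&\le K(z,p_t)-K(z_t,p_t)+\rho d\|z-z_t\|\\
&\le e_t-\rho\|z-u\|^2+\rho d\|z-u\|+\rho d\|u-z_t\|\ \le\ 2e_t+\tfrac\rho2d^2 .
\end{align*}
The last step uses Young's inequality twice and $\rho\|u-z_t\|^2\le e_t$. By \eqref{eq:model}, it follows that $E_t\le2e_t+\rho d^2$. Now use \eqref{eq:et}, $\gamma\le\frac12$ and $2\rho\gamma^2\le\beta/4$ to obtain
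\begin{equation}\label{eq:Erec}
2E_t\le(1-\gamma)\big(E_{t-1}+J_t+\tfrac\beta2\|v_t-v_{t-1}\|^2\big).
\end{equation}

{\em Step 3: contraction.} Add the constant $\phi(w_0)$ to $\Gamma_0$. This changes no iterate. Let $\Gamma_t^*=\min_\cY\Gamma_t$. Since $\Gamma_{t-1}$ is $\beta$-strongly convex,
\[
\Gamma_t^*\ge(1-\gamma)\big(\Gamma_{t-1}^*+\tfrac\beta2\|v_t-v_{t-1}\|^2\big)+\gamma l_t(v_t).
\]
Since $l_t$ is convex,
\[
\phi(w_t)+E_t=l_t(w_t)+2E_t\le(1-\gamma)\big(\phi(w_{t-1})-J_t\big)+\gamma l_t(v_t)+2E_t .
\]
Subtracting and using \eqref{eq:Erec} gives
\[
\phi(w_t)+E_t-\Gamma_t^*\le(1-\gamma)\big(\phi(w_{t-1})+E_{t-1}-\Gamma_{t-1}^*\big).
\]
As $\Gamma_0^*=\phi(w_0)$ and $E_N\ge0$, we conclude that $\phi(w_N)\le\Gamma_N^*+qE_0$.

{\em Step 4: the certificate.} Let $\bar l=\sum_t\pi_tl_t$, so that $\Gamma_N=q\Gamma_0+(1-q)\bar l$. By \eqref{eq:model} and concavity in $z$, we have $\bar l\le K(\bar z,\cdot)\le\phi$ on $\cY$. This gives $a\le s_c(\bar z)$. The next two inequalities of the theorem follow from $\bar z\in\cC$ and $s_c\le K(\cdot,w_N)$.

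Let $\bar w$ minimize $\bar l$ on $\cY$. Then $\frac\beta2\|\bar w-w_0\|^2\le\bar l(w_0)-a\le\phi(w_0)-a$. Therefore
\[
\Gamma_N^*\le\Gamma_N(\bar w)\le q\big(2\phi(w_0)-a\big)+(1-q)a .
\]
Together with Step 3, this proves the last inequality. \qed

\section{Proof of Lemma~\ref{lem:warm}}

Let $d=\|c^+-c\|$. The formula for $F_c$ and the strong concavity of $s_c$ give
\begin{equation}\label{eq:mid}
F_c(c^+)=\tfrac12F_c(\hat z)-\tfrac\ell2d^2,\qquad s_c(c^+)\ge\tfrac12s_c(\hat z)+\rho d^2 .
\end{equation}
In particular, $c^+\in\cC_c(0)$ and $\rho d^2\le K_c(c^+,w)\le\phi_c(w)$.

Take any $z\in\cC_{c^+}(0)$. Put $e=\|z-c^+\|$ and $z'=\frac45c^+ +\frac15z$. We have $\|\nabla F_c(c^+)-\nabla f(c^+)\|\le2\ell d$ and $\langle\nabla f(c^+),z-c^+\rangle\le-\frac\ell2e^2$. Hence
\[
F_c(z')\le-\tfrac\ell2d^2+\tfrac15\big(2\ell de-\tfrac\ell2e^2\big)+\tfrac\ell{50}e^2=-\tfrac\ell2\big(d-\tfrac25e\big)^2\le0 ,
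\]
so $z'\in\cC_c(0)$. Moreover, $K_c(z,w)\ge K_{c^+}(z,w)-4\rho de-2\rho d^2$. Strong concavity now yields
\begin{align*}
5\phi_c(w)\ge5K_c(z',w)&\ge4K_c(c^+,w)+K_c(z,w)+\tfrac45\rho e^2\\
&\ge K_{c^+}(z,w)+2\rho d^2+\rho\big(\tfrac45e^2-4de\big)\\
&\ge K_{c^+}(z,w)-3\rho d^2\ \ge\ K_{c^+}(z,w)-3\phi_c(w).
\end{align*}
Maximizing over $z$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Supporting Lemmas}

The first lemma describes the two calls to PDSM. Let $q_k=(1-\gamma)^{N_k}$, and note that $q_k\le1/48$.

\begin{lemma}\label{lem:calls}
Suppose that
\begin{equation}\label{eq:inv}
s(c_k)>0\qquad\text{and}\qquad24\,q_k\,\phi_{c_k}(w^k)\le s(c_k).
\end{equation}
Then, in iteration $k$, we have $a>0$ and $\phi_{c_k}(w^{k+1})\le\frac43a$. If $\cC_{c_k}(\tau)$ contains a point with $s_{c_k}\ge0$, then also $b\ge-a/2$.
\end{lemma}

\begin{proof}
Write $c=c_k$, $w=w^k$ and $q=q_k$. Consider a call to PDSM on a set $\cC\subseteq\cC_c(0)$ that contains a point with $s_c\ge0$. Let $a'$ be the number it returns. In the notation of Theorem~\ref{thm:inner}, $0\le\phi\le\phi_c$.

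The function $K_c(\cdot,w)$ is nonnegative at $c$ and at $z(w)$, and both points lie in $\cC_c(0)$. Evaluating it at their midpoint gives $\frac\rho4\|c-z(w)\|^2\le\phi_c(w)$. By Theorem~\ref{thm:inner} and \eqref{eq:inv},
\[
\phi(w_N)\le(1-2q)a'+6q\phi_c(w)\le(1-2q)a'+s(c)/4 .
\]
For $\cC=\cC_c(0)$, the left side is at least $s(c)$. So $a\ge\frac34s(c)>0$, and $\phi_c(w^{k+1})\le a+s(c)/4\le\frac43a$. For $\cC=\cC_c(\tau)$, the left side is nonnegative. So $(1-2q)b\ge-a/3$, which implies $b\ge-a/2$.
\end{proof}

The second lemma justifies the stopping rule.

\begin{lemma}\label{lem:stop}
Let $\epsilon\le\min\{\Delta,\Delta^2/D^2\}$. Suppose $s(c)\ge0$ and no $z\in\cC_c(\tau)$ has $s_c(z)\ge0$. Then $c$ is an $\epsilon$-KKT point with multiplier $\lambda\le B$.
\end{lemma}

\begin{proof}
Let $h_c=h+2\rho\|\cdot-c\|^2$. Let $z^\star=(x^\star,y^\star)$ minimize $\max\{F_c,Bh_c\}$ on $\cZ$, with value $v$. Evaluating at $c$ shows that $v\le0$, so $h(z^\star)\le0$. If $v\le-\tau$, then $z^\star\in\cC_c(\tau)$, and \eqref{eq:sandwich} gives $s_c(z^\star)\ge-h_c(z^\star)-\eta\ge0$. This is excluded, so $-\tau<v\le0$.

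The minimized function is a maximum of a compact family of smooth convex functions. By Danskin's theorem, some convex combination of the active gradients lies in $-\cN(z^\star;\cZ)$. That is, there are $\theta\in[0,1]$ and $\xi\in\partial h(z^\star)$ with
\begin{gather*}
\psi:=(1-\theta)\nabla F_c(z^\star)+\theta B\big(\xi+4\rho(z^\star-c)\big)\in-\cN(z^\star;\cZ),\\
(1-\theta)\big(F_c(z^\star)-v\big)=\theta\big(Bh_c(z^\star)-v\big)=0 .
\end{gather*}
Put $d=\|z^\star-c\|$ and $m=(1-\theta)\ell+2\theta B\rho\le\ell$. The function $(1-\theta)F_c+\theta Bh_c$ is $m$-strongly convex. It has minimum $v$ at $z^\star$ and is nonpositive at $c$. Hence $md^2\le2\tau$, and
\begin{equation}\label{eq:comp}
\theta B|h(z^\star)|=-\theta v+2\theta B\rho d^2\le3\tau .
\end{equation}
The vector $e=(1-\theta)\nabla f(z^\star)+\theta B\xi-\psi$ satisfies $\|e\|\le2md$. Thus $\|e\|^2\le8\ell\tau=\epsilon/4$.

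We next bound $\theta$. Let $\bar y$ minimize $g(x^\star,\cdot)$ on $\cY$. The $y$-component of $\xi$ is $\nabla_yg(z^\star)$. By convexity and $g_0^*\le g_\alpha^*$,
\[
\langle\nabla_yg(z^\star),\bar y-y^\star\rangle\le g_0^*(x^\star)-g(z^\star)\le|h(z^\star)|-\delta .
\]
Insert this in $\langle\psi,(0,\bar y-y^\star)\rangle\ge0$, and use \eqref{eq:DDelta} and \eqref{eq:comp}. We get
\[
\theta B\delta\le\Delta+3\tau+D\sqrt\epsilon/2\le2\Delta .
\]
So $\theta\le\frac12$ and $m\ge\ell/2$.

Set $\lambda=\theta B/(1-\theta)\le B$. The squared residual at $(z^\star,\lambda)$ is at most $4\|e\|^2\le\epsilon$. Also $|\lambda h(z^\star)|\le6\tau\le\epsilon$ and $d^2\le4\tau/\ell\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove \eqref{eq:inv} for every iterate, by induction.

{\em Initialization.} Since $\eta\le\delta/128$, we have $s(c_0)\ge\frac34\delta-\eta\ge\delta/2$. Since $\|\nabla_xS\|\le\rho D$, every $z\in\cZ$ satisfies
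\begin{align*}
K_{c_0}(z,w^0)&\le S((x^\circ,y),w^0)+\rho D\|x-x^\circ\|-2\rho\|x-x^\circ\|^2\\
&\le S(c_0,w^0)+\frac\delta4+\frac{\rho D^2}8\le s(c_0)+\frac\delta2+\frac{\rho D^2}8\le\Big(2+\frac{\rho D^2}{4\delta}\Big)s(c_0).
\end{align*}
The choice of $N_0$ now gives \eqref{eq:inv} for $k=0$.

{\em Induction step.} Suppose \eqref{eq:inv} holds and iteration $k$ does not stop. Let $\hat z=(z^a+z^b)/2$. By convexity, $F_{c_k}(\hat z)\le-\tau/2$. By concavity and Theorem~\ref{thm:inner}, $s_{c_k}(\hat z)\ge(a+b)/2\ge a/4>0$. Since $c_{k+1}=(c_k+\hat z)/2$, \eqref{eq:mid} gives
\begin{equation}\label{eq:progress}
f(c_{k+1})\le f(c_k)-\tau/4,\qquad s(c_{k+1})\ge a/8>0 .
\end{equation}
By Lemmas~\ref{lem:warm} and~\ref{lem:calls},
\[
\phi_{c_{k+1}}(w^{k+1})\le\tfrac{32}3a\le\tfrac{256}3s(c_{k+1}).
\]
As $q_{k+1}\le e^{-8}<1/2048$, \eqref{eq:inv} holds for $k+1$.

{\em Correctness.} Strict feasibility follows from \eqref{eq:inv} and \eqref{eq:sandwich}. When the algorithm stops, Lemma~\ref{lem:calls} shows that $\cC_{c_k}(\tau)$ has no point with $s_{c_k}\ge0$. So Lemma~\ref{lem:stop} applies.

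{\em Cost.} By \eqref{eq:progress}, there are at most $1+4\Delta/\tau=\cO(\ell\Delta/\epsilon)$ iterations. Each makes one call to $f$ and $\cO(N_k)$ calls to $g$. From \eqref{eq:params}, $\rho/\beta\le\min\{\rho/\alpha,\,8\ell^2D^2/\epsilon\}$, so
\[
1/\gamma=\cO\big(1+\min\{\sqrt{\rho/\alpha},\ \ell D/\sqrt\epsilon\}\big).
\]
On $\cY$, the accelerated proximal gradient method minimizes a $\rho$-smooth convex function plus a known convex term to accuracy $\cO(\rho D^2/j^2)$ in $j$ steps \cite{nesterov}. So line 1 costs $\cO(1+\sqrt{\rho D^2/\delta})$ calls. Finally, $\ell\Delta/\epsilon\ge1$ and $\rho D^2/\delta\le\rho\Delta^2/(\delta\epsilon)\le\ell\Delta/\epsilon$. Hence both line 1 and $N_0$ are $\cO(\gamma^{-1}\ell\Delta/\epsilon)$, and so is the total. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Apart from the notation of Section~\ref{sec:form}, symbols in this section are defined afresh. All constants $C_i$ are absolute.

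\subsection{The Chain Function}

Fix smooth functions $\Psi,\Lambda,\Xi$ on $\R$ with the following properties.
\begin{itemize}
\item $0\le\Psi\le1$, with $\Psi(s)=0$ for $|s|\le\frac12$ and $\Psi(s)=1$ for $|s|\ge1$.
\item $|\Lambda|\le1$, with $\Lambda(s)=s$ for $|s|\le\frac12$ and $\Lambda'(s)=0$ for $|s|\ge1$.
\item $\Xi'\ge0$, with $\Xi(s)=0$ for $|s|\le\frac18$, $\Xi'(s)=1$ for $\frac14\le|s|\le1$, and $\Xi'(s)=0$ for $|s|\ge2$.
\end{itemize}
For $\nu\in(0,\frac1{32}]$, let $\chi(s)=\frac12\max\{|s|-\nu,0\}^2$. This function is convex, $\chi'$ is $1$-Lipschitz, and $|\chi'(s)|\le|s|$.

Let $T\ge2$ be even, let $n\ge1$ be an integer, and let $R\ge\sqrt T$. The variables are $\xi\in\R^T$ and $\omega=(\omega_{i,j})_{1\le i\le T,\,0\le j\le n}$, with $\|\xi\|\le R$ and $\|\omega\|\le2$. We use the conventions $\xi_0=1$ and $\xi_{T+1}=0$. Put $v_{i,j}=\omega_{i,j}$ for $j\in\{0,n\}$, and $v_{i,j}=\sqrt n\,\omega_{i,j}$ otherwise. Define
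\begin{gather*}
a_i=\Psi(\xi_{i-1})\big(1-\Psi(\xi_i)\big),\qquad b_i=-a_i\Lambda(\xi_i),\\
G(\xi,\omega)=\sum_{i=1}^T\Big[\chi(v_{i,0}-a_i)+n\sum_{j=1}^n\chi(v_{i,j}-v_{i,j-1})+\chi(v_{i,n}-b_i)\Big].
\end{gather*}
We call the first and last terms of each bracket {\em end terms}, and the others {\em links}. Each $\xi_i$ occurs in at most four end terms, whose arguments are bounded by $3$. So there is $C_0$ with $|\partial_{\xi_i}G|\le C_0$. Directly from the definition,
\begin{equation}\label{eq:Gfacts}
\partial_{\xi_i}G=0\ \text{ if }|\xi_i|\ge1,\qquad0\le G(\xi,0)\le T,\qquad\|\nabla_\omega G(\xi,0)\|\le\sqrt{2T}.
\end{equation}
Let $C_1=C_0+1$ and $C_2=C_1(1+\|\Psi'\|_\infty+\|\Lambda'\|_\infty)$, and define
\[
U(\xi)=-\sum_{i=1}^T\Big[C_2\Xi(\xi_i)+C_1\Psi(\xi_{i+1})\Lambda(\xi_i)+\frac{\sqrt T}R\int_0^{\xi_i}\Psi\Big].
\]
The first two terms in this bracket are bounded. Their derivatives in any $\xi_j$ are bounded and vanish for $|\xi_j|\ge2$. The integrals contribute at most $\sqrt T\|\xi\|_1/R\le T$ to $|U|$ and to $|\langle\nabla U,\xi\rangle|$. Together with \eqref{eq:Gfacts}, this gives $C_3\ge1$ such that
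\begin{equation}\label{eq:C3}
|U(\xi)-G(\xi,0)|\le C_3T,\qquad|\langle\nabla U(\xi)-\nabla_\xi G(\xi,\omega),\xi\rangle|\le(C_3-1)T .
\end{equation}
For $t\in[0,1]$, set
\[
V(\xi)=U(\xi)-G(\xi,0)+C_3T\in[0,2C_3T],\qquad H(\xi,t,\omega)=tV(\xi)+Tt^2+G(\xi,\omega).
\]

None of the constants depends on $\nu$. Let $G^0$ be $G$ with $\chi(s)$ replaced by $s^2/2$. We have $0\le s^2/2-\chi(s)\le\nu|s|$. So we can fix $\nu\le\min\{\frac1{32},\frac1{4C_3}\}$, depending on $n$ and $T$, such that
\begin{equation}\label{eq:nu}
0\le G^0-G\le\tfrac1{256}\qquad\text{whenever }\|\omega\|\le2 .
\end{equation}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_4$ such that, on the domain above, $H$ has a $C_4$-Lipschitz gradient as a function of $(\xi,\sqrt T\,t,n\omega)$, and $H+\frac{C_4}2\|\xi\|^2$ is convex.
\end{lemma}

\begin{proof}
The sum of the links is convex. Its gradient in $\omega$ is $4n^2$-Lipschitz, because the map from $\omega$ to the differences $v_{i,j}-v_{i,j-1}$ has squared norm at most $4n$.

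Each end term depends on at most three coordinates and has an $\cO(1)$-Lipschitz gradient. Recall that $\chi$ is convex, that $|\chi'|\le3$ at the argument of an end term, and that $a_i,b_i$ have bounded Hessians. So the value of an end term at $(\xi',\omega')$ is at least its linearization at $(\xi,\omega)$ minus $\cO(|\xi'_{i-1}-\xi_{i-1}|^2+|\xi'_i-\xi_i|^2)$. Each coordinate occurs in $\cO(1)$ end terms. Hence both claims hold for $G$.

By the same counting, $\nabla V$ is $\cO(1)$-Lipschitz and $\|\nabla V\|=\cO(\sqrt T)$. This gives the first claim for $tV+Tt^2$. The value of $tV+Tt^2$ at $(\xi',t')$ minus its linearization at $(\xi,t)$ equals
\[
(t'-t)\big(V(\xi')-V(\xi)\big)+t\big(V(\xi')-V(\xi)-\langle\nabla V(\xi),\xi'-\xi\rangle\big)+T(t'-t)^2 .
\]
By Young's inequality, this is at least $-\cO(\|\xi'-\xi\|^2)$. The second claim follows.
\end{proof}

Order the $M=T(n+2)$ coordinates as
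\[
\omega_{1,0},\dots,\omega_{1,n},\ \xi_1,\ \omega_{2,0},\dots,\omega_{2,n},\ \xi_2,\ \dots,\ \xi_T .
\]
Call a coordinate {\em small} if its absolute value is less than $\nu_0=\nu/(2\sqrt n)$.

\begin{lemma}\label{lem:chain}
Let $1\le k\le M$. On the open set where all coordinates in positions $\ge k$ are small, $H$ does not depend on the coordinates in positions $>k$.
\end{lemma}

\begin{proof}
Call a coordinate {\em late} if its position exceeds $k$. A late coordinate and its predecessor are both small. Hence every link that contains a late coordinate vanishes, and so does every such term of $U$.

If $\chi(v_{i,n}-b_i)$ contains a late coordinate, then $\xi_i$ is late. Then $|v_{i,n}-b_i|\le|\omega_{i,n}|+|\xi_i|<\nu$, and the term vanishes.

Consider $\chi(v_{i,0}-a_i)$. If $\omega_{i,0}$ is late, then $\xi_{i-1}$ is small, so $a_i=0$ and the term vanishes. If $\xi_i$ is its only late coordinate, then $\Psi(\xi_i)=0$, and the term does not depend on $\xi_i$.

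The same reasoning applies to $G(\xi,0)$.
\end{proof}

The next lemma shows that approximately stationary points are large on the second half $I=\{T/2+1,\dots,T\}$ of the chain. For $\alpha'\ge0$, let
\[
\mathcal G(\xi)=\conv\Big\{\nabla_\xi G(\xi,\omega):\ \omega\in\argmin_{\|\omega'\|\le2}\big[G(\xi,\omega')+\tfrac{\alpha'}2\|\omega'\|^2\big]\Big\}.
\]

\begin{lemma}\label{lem:far}
Suppose $32C_3T\le R^2\le T^2$, $0\le\alpha'\le\frac1{384}$, $0\le\zeta\le C_3T/R^2$ and $\psi\in\mathcal G(\xi)$. If $\|\nabla U(\xi)-\psi+\zeta\xi\|\le\frac1{32}$, then $\|\xi_I\|\ge R/(2C_3)$.
\end{lemma}

\begin{proof}
Since $\zeta\le\frac1{32}$,
\begin{equation}\label{eq:coord}
\partial_iU-\psi_i\ge-\tfrac1{16}\qquad\text{whenever }|\xi_i|\le1 .
\end{equation}
If $\frac14\le|\xi_i|\le1$, the choice of $C_2$ gives $\partial_iU-\psi_i\le-1$. So this case does not occur. If $|\xi_i|<\frac14$, then $\partial_iU\le-C_1\Psi(\xi_{i+1})\le0$. In that case \eqref{eq:coord} rules out $|\xi_{i+1}|>1$.

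Suppose some $|\xi_k|\le1$, and take the least such $k\ge1$. By the previous paragraph, $|\xi_i|<\frac14$ for all $i\ge k$. Hence $a_k=1$, $b_k=-\xi_k$, and $a_i=b_i=0$ for $i\ne k$. Moreover, $\partial_{\xi_k}G=\chi'(\omega_{k,n}+\xi_k)$.

The gradient of the convex quadratic $G^0(\xi,\cdot)$ vanishes at the point $\omega^0$ that is zero outside block $k$ and has
\[
v^0_{k,j}=1-\tfrac13(1+\xi_k)(1+j/n),\qquad0\le j\le n .
\]
This point satisfies $\|\omega^0\|^2\le3$ and $\omega^0_{k,n}+\xi_k=\frac13(1+\xi_k)\ge\frac14$.

Let $\omega$ be any minimizer in the definition of $\mathcal G(\xi)$. Expand $G^0$ about $\omega^0$, keep one square, and use \eqref{eq:nu}. This gives
\[
\tfrac12(\omega_{k,n}-\omega^0_{k,n})^2\le G^0(\xi,\omega)-G^0(\xi,\omega^0)\le\tfrac1{256}+\tfrac32\alpha'\le\tfrac1{128}.
\]
Thus $\omega_{k,n}+\xi_k\ge\frac18$, and $\partial_{\xi_k}G\ge\frac18-\nu\ge\frac3{32}$. It follows that $\partial_kU-\psi_k\le-\frac3{32}$, which contradicts \eqref{eq:coord}.

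So $|\xi_i|>1$ for all $1\le i\le T$. Then $\psi=0$, and $\partial_iU\le-\sqrt T/R$ for every $i$. Using $R\le T$,
\[
\frac{C_3T}{R^2}\|\xi_I\|\ge\zeta\|\xi_I\|\ge\frac T{\sqrt2R}-\frac1{32}\ge\frac T{2R}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\em Step 1: parameters.} Let $C_5=51200\,C_4(2C_3+5)$. Let $T$ be the largest even integer not exceeding $\rho_g\Delta^2/(C_5\delta\epsilon)$. The hypotheses give $\rho_g\Delta^2/(\delta\epsilon)\ge c_*^{-2}$. So for small $c_*$ we have $T\ge2$ and $T\asymp\rho_g\Delta^2/(\delta\epsilon)$, where $\asymp$ hides absolute constants independent of $c_*$. Put
\begin{gather*}
\mu=\frac\delta{2(2C_3+5)T},\qquad\sigma=\sqrt{\frac{C_4\mu}{\rho_g}},\qquad D_0=\frac D5,\qquad D_1=\min\Big\{D_0,\sqrt{\frac\mu{384\alpha}}\Big\},\\
R=\frac{D_0}\sigma,\qquad n=\Big\lfloor\frac{D_1}\sigma\Big\rfloor,\qquad\alpha'=\frac{\alpha D_1^2}\mu\le\frac1{384}.
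\end{gather*}
Then
\[
\frac{R^2}T\asymp\frac{\rho_gD^2}\delta,\qquad\frac{R^2}{T^2}\asymp\frac{\epsilon D^2}{\Delta^2},\qquad\frac{D_1}\sigma=\min\Big\{R,\sqrt{\frac{\rho_g}{384C_4\alpha}}\Big\}.
\]
For small $c_*$ we therefore have $32C_3T\le R^2\le T^2$, $n\ge1$ and $\sqrt\epsilon D\le\Delta/20$. Also,
\begin{equation}\label{eq:M}
M\asymp\frac{\rho_g\Delta^2}{\delta\epsilon}\min\Big\{\sqrt{\frac{\rho_g}\alpha},\frac{\rho_gD\Delta}{\delta\sqrt\epsilon}\Big\}.
\end{equation}

{\em Step 2: the instance.} Let $m$ be large. Let $P\in\R^{m\times T}$ and $Q\in\R^{m\times T(n+1)}$ each have orthonormal columns. Set
\begin{align*}
\cX&=\{x\in\R^m:\|x\|\le D_0\},\\
\cY&=\{(D_0u,D_0t,D_1w):\ u,t\in[0,1],\ w\in\R^m,\ \|w\|\le2(1-t)\}.
\end{align*}
With $\xi=P^\top x/\sigma$ and $\omega=Q^\top w$, define
\[
f(x,y)=-\tfrac\Delta2(u+t),\qquad g(x,y)=2\delta u+\mu H(\xi,t,\omega).
\]
Both sets are convex and have diameter at most $D$, and \eqref{eq:DDelta} holds. The linear map $(x,y)\mapsto(\xi,\sqrt T\,t,n\omega)$ has norm at most $1/\sigma$, and $C_4\mu/\sigma^2=\rho_g$. So Lemma~\ref{lem:reg} gives Assumption~\ref{ass} and \eqref{eq:joint}.

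Since $V\ge0$, every point of $\cW_\alpha(x)$ has $u=t=0$. Its $\omega$ minimizes $G(\xi,\cdot)+\frac{\alpha'}2\|\cdot\|^2$ on the ball of radius $2$. In particular, $0\le g_\alpha^*\le\mu T$.

{\em Step 3: the multiplier and the inner variable.} Let $z\in\cZ$ and $\lambda\ge0$ satisfy $h(z)\le0$, $|\lambda h(z)|\le c_*\Delta$, and the last condition of Definition~\ref{def:kkt}. We may assume $c_*<1/20$. For every $y'\in\cY$,
\begin{equation}\label{eq:VI}
\langle\nabla_yf(z)+\lambda\nabla_yg(z),y'-y\rangle\ge-\sqrt\epsilon\,\|y'-y\| .
\end{equation}
Feasibility gives $2\delta u\le\delta+\mu T<2\delta$, so $u<1$. Increasing $u$ in \eqref{eq:VI} gives $2\lambda\delta\ge\frac\Delta2-\frac\Delta{100}$. Hence $\lambda\delta\ge\Delta/5$.

Replacing $w$ by $0$ in \eqref{eq:VI} gives $\lambda\mu\langle\nabla_\omega G(\xi,\omega),\omega\rangle\le\Delta/20$. By convexity and \eqref{eq:Gfacts}, $\mu G(\xi,\omega)\le\mu T+\delta/4$. If $u=0$, we would have
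\[
h(z)\le\mu(2C_3+2)T+\delta/4-\delta\le-\delta/4 ,
\]
and so $|\lambda h(z)|\ge\Delta/20$, a contradiction. Thus $u>0$. Decreasing $u$ in \eqref{eq:VI} gives $\lambda\delta\le\Delta/3$.

Now let $y'$ have coordinates $(u,1,0)$. Then $\|y'-y\|\le D(1-t)$. By monotonicity of $\nabla_\omega G$ and \eqref{eq:Gfacts},
\[
-\langle\nabla_\omega G(\xi,\omega),\omega\rangle\le\sqrt{2T}\,\|\omega\|\le3T(1-t).
\]
Therefore $\langle\nabla_yg(z),y'-y\rangle\le\mu(2C_3+5)T(1-t)=\frac\delta2(1-t)$. Then \eqref{eq:VI} yields $(1-t)\big(-\frac\Delta2+\frac\Delta6+\frac\Delta{20}\big)\ge0$. Hence $t=1$ and $w=0$.

{\em Step 4: the outer variable.} At $t=1$ and $w=0$ we have $\nabla_xg(z)=\frac\mu\sigma P\nabla U(\xi)$. By Step 2, the $x$-component of any element of $\partial h(z)$ is $\frac\mu\sigma P(\nabla U(\xi)-\psi)$ for some $\psi\in\mathcal G(\xi)$. Divide the $x$-component of the stationarity condition by $\lambda\mu/\sigma$. This gives $\psi\in\mathcal G(\xi)$ and $\zeta\ge0$, with $\zeta=0$ unless $\|x\|=D_0$, such that
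\[
\Big\|P\big(\nabla U(\xi)-\psi\big)+\zeta\frac x\sigma\Big\|^2\le\frac{\epsilon\sigma^2}{\lambda^2\mu^2}\le\frac{50\,C_4(2C_3+5)\,T\delta\epsilon}{\rho_g\Delta^2}\le\frac1{32^2}.
\]
If $\zeta>0$, take the inner product of this vector with $x/\sigma$ and use \eqref{eq:C3}. We get $\zeta R^2\le(C_3-1)T+R/32\le C_3T$. Applying $P^\top$ to the same vector, we can invoke Lemma~\ref{lem:far}. Thus every $z$ as in Step 3 satisfies
\begin{equation}\label{eq:far}
\|\xi_I\|\ge R/(2C_3).
\end{equation}

{\em Step 5: the algorithm does not reach $I$.} Draw $P$ and $Q$ independently and uniformly. List their columns $e_1,\dots,e_M$ in the order of the coordinates. The sets $\cX,\cY$ and the function $f$ do not depend on these columns. By \eqref{eq:M}, for small $c_*$ the algorithm makes fewer than $M/2$ calls. Count its output as one more query.

Let $g^{(k)}$ be $g$ with the coordinates in positions $>k$ replaced by zero. It depends only on $e_1,\dots,e_k$. Consider an auxiliary run in which the $k$th query is answered using $g^{(k)}$. In this run, the $k$th query is determined by the random seed and $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m-M$. The $j$th coordinate of the query is the inner product of $e_j$ with a vector of norm at most $R+2$. By Chebyshev's inequality, it fails to be small with probability at most $(R+2)^2/(\nu_0^2(m-M))$.

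Take $m\ge M+4M^2(R+2)^2/\nu_0^2$. By a union bound, with probability at least $3/4$, for every $k$ all coordinates of the $k$th query in positions $\ge k$ are small. On this event, Lemma~\ref{lem:chain} shows that $g$ and $g^{(k)}$ agree near the $k$th query. By induction, the true run then coincides with the auxiliary run.

The coordinates $\xi_i$ with $i\in I$ have positions greater than $M/2$. So on this event the output $\hat z$ satisfies $\|\hat\xi_I\|\le\nu\sqrt T\le R/(4C_3)$. By \eqref{eq:far}, every $z$ as in Step 3 satisfies
\[
\|z-\hat z\|\ge\sigma\|\xi_I-\hat\xi_I\|\ge\frac{\sigma R}{4C_3}=\frac D{20C_3}.
\]
For $c_*<(20C_3)^{-2}$, this gives $\|z-\hat z\|^2>c_*D^2\ge\epsilon$. Averaging over $(P,Q)$, there is one fixed pair for which this happens with probability at least $3/4$ over the seed. \qed

\end{document}
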